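# Error exponents of drift estimation for jump-diffusions under small noise asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the probability of a gross error about the drift can decay when a stochastic differential equation is driven by a small Wiener process and a small compound Poisson process. The jumps leave the limit distribution of the threshold estimator unchanged, but they lower the exponential speed from $\varepsilon^{-2}$ whenever they can trap the path at a point where two drifts agree. For jump densities of order $\exp(-\beta v^\gamma)$, the speed is $\varepsilon^{-1}\log^{1-1/\gamma}(1/\varepsilon)$ if $\gamma\ge1$ and $\varepsilon^{-2/(3-\gamma)}$ if $\gamma<1$. We compute the exact constants and show that the threshold contrast attains them from discrete data.

**MSC (2020)** Primary 62M05, 60F10 · Secondary 62M02

**Keywords** small noise asymptotics · large deviations · Chernoff exponent · threshold estimation · localization

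## 1 Introduction

We study the stochastic differential equation
$$dX_t=a(X_t,\mu)\,dt+\varepsilon b(X_t,\sigma_0)\,dW_t+\varepsilon c(X_{t-})\,dZ_t,\qquad X_0=x_0\in\mathbb R. \tag{1}$$
Here $W$ is a Wiener process, and $Z$ is an independent compound Poisson process with intensity $\lambda=\lambda_\varepsilon$ and jump density $f$. The parameter $\mu$ ranges over a compact convex set $\Theta_1\subset\mathbb R^{d_1}$ with nonempty interior, and $\sigma_0$ belongs to a compact set $\Theta_2\subset\mathbb R^{d_2}$. The process is observed at $t_k=k/n$, $k=0,\dots,n$, and $\varepsilon\to0$.

Kobayashi and Shimizu [7] let the intensity grow subject to $\varepsilon\lambda\to0$. For a threshold estimator of $\mu$ they obtained the same normal limit as in the model without jumps [13]. Their argument is local: it takes place near the solution of $\dot x_t=a(x_t,\mu)$. At this level, jumps cost nothing.

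We ask whether the same is true for the probability that an estimator misses $\mu$ by a fixed amount. Without jumps, this probability decays exponentially at speed $\varepsilon^{-2}$ (see [8]). One might expect a good filter to restore that speed.

In general no procedure can restore it, even if every jump is observed. Call $z$ a *blind point* for two parameter values if their drifts agree at $z$. Jumps can carry the path quickly to $z$ and hold it there against the drift, and then the data say almost nothing about which value is true. The point $z$ may be far from the deterministic trajectory, so localization fails. Blind points are also unavoidable: if $d_1\ge2$, every point is blind for some pair of values.

We compute the exact cost of this trap. For light tails it is the sum of a transport cost and a holding cost. For subexponential tails the cheapest path is a sawtooth around $z$, whose amplitude balances the cost of the jumps against the information that the path reveals. The results cover the five jump families treated in [7]. We also show that, for every jump density with finite variance, the threshold test is exponentially as good as the best test based on the whole path.

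The earlier results we know for small Lévy noise concern limit distributions and convergence of moments [7, 9, 11]. In the ergodic case, threshold quasi-likelihoods go back to Shimizu and Yoshida [12], and Ogihara and Yoshida [10] proved large deviation inequalities of polynomial type. Mancini [14] obtained a large deviation principle for a threshold estimator of the diffusion coefficient.

The closest work is that of Imkeller, Pavlyukevich and Wetzel [6] on exit times under additive symmetric Lévy noise. They found the speeds $\varepsilon^{-\gamma}$ for $\gamma<1$ and $\varepsilon^{-1}\log^{1-1/\gamma}(1/\varepsilon)$ for $\gamma>1$. The optimization over the number and size of jumps, which gives the factor $\gamma(\gamma-1)^{1/\gamma-1}$ below, is theirs. Compensation of a drift by jumps also appears in small ball problems [1]. The exponents for testing and estimation, and the speed $\varepsilon^{-2/(3-\gamma)}$, appear to be new. Our general tools are those of Chernoff [3], Donsker and Varadhan [4], and Ibragimov and Has'minskii [5].

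Section 2 lists the assumptions and Section 3 states the results. The proofs are in Section 4 and the examples in Section 5. The Appendix collects standard facts.

## 2 Assumptions and notations

**Notation.** Limits are taken as $\varepsilon\to0$, and $\ell:=\log(1/\varepsilon)$. Constants $C$ may change from line to line.

**(N1)** For $\mu_0,\mu_1\in\Theta_1$, put $a_i:=a(\cdot,\mu_i)$, $b:=b(\cdot,\sigma_0)$ and
$$\bar a:=\frac{a_0+a_1}2,\quad g:=a_1-a_0,\quad h:=\frac gb,\quad B:=\{g=0\},\quad A:=\frac1{\varepsilon^2}\int_0^1h(X_t)^2dt .$$

**(N2)** $P_\mu$ is the law of (1), $P_i:=P_{\mu_i}$, and $\bar P$ is the law with drift $\bar a$. We write $\mathcal E_\varepsilon=\mathcal E_\varepsilon(\mu_0,\mu_1)$ for the smallest sum of the two error probabilities among all tests of $P_0$ against $P_1$ based on $(X_t)_{t\le1}$.

**Assumption 2.1 (Coefficients).** The functions $b(\cdot,\cdot)$ and $c$ are Lipschitz and lie between two positive constants. The drift $a$ is Lipschitz in $x$ uniformly in $\mu$, and is Lipschitz on bounded subsets of $\mathbb R\times\Theta_1$.

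We call the drift *bounded* if it is bounded and Lipschitz on all of $\mathbb R\times\Theta_1$.

**Assumption 2.2 (Intensity, sampling and threshold).** We have $\lambda\ge1$, $(\log\lambda)/\ell\to\nu\in[0,1)$ and $(n\varepsilon^2)^{-1}=O(1)$. The threshold $\vartheta$ satisfies
$$\varepsilon\sqrt{(\log n)/n}\ll\vartheta\ll\varepsilon^2\ell .$$

**Assumption 2.3 (Tails).** As $v\to\infty$, $-\log f(\pm v)/\omega(v)\to\beta_\pm$, where $\beta_+\in(0,\infty)$. Either $\beta_-\in(0,\infty)$ (*two-sided jumps*), or $f=0$ on $(-\infty,0)$ and $\beta_-=\infty$ (*positive jumps*). One of the following holds.

1. *Light tails:* $\omega(v)=v^\gamma$ with $\gamma\ge1$.
2. *Heavy tails:* $\omega$ is positive, nondecreasing and regularly varying with index $\gamma\in[0,1)$, and $\omega(v)/\log v\to\infty$. The drift is bounded. If $\gamma=0$, the jumps are positive.

**Assumption 2.4 (Blind points).** For light tails, $B$ has finitely many points in each bounded interval. For heavy tails, $B$ is finite, $\liminf_{|x|\to\infty}|g(x)|>0$, and at each $z\in B$ the derivative $g'(z)$ exists and $g'(z)\bar a(z)\ne0$.

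*Remark 2.1.* A constant intensity is allowed. The choice $\vartheta=\varepsilon n^{-1/2}(\log n)^{3/4}$ is always admissible. So is $\vartheta=n^{-\rho}$ with $\rho<1/2$, as in [7], provided that $n^{-\rho}=O(\varepsilon^2)$.

**Notation.** We now define the speed $S=S_\varepsilon$ and the exponent $J$. We use $\infty\cdot0=0$ and $\inf\emptyset=\infty$.

**(N3)** Put $\kappa_\pm:=\gamma(\gamma-1)^{1/\gamma-1}\beta_\pm^{1/\gamma}$ if $\gamma>1$, and $\kappa_\pm:=\beta_\pm$ if $\gamma\le1$. Put
$$\|y\|:=\kappa_+y^++\kappa_-y^-,\qquad \Pi_z:=\|-\bar a(z)\|/c(z).$$

**(N4)** For light tails, put $p_j:=(j-\nu)^{1-1/\gamma}$ for $j=1,2$, and
$$S:=\varepsilon^{-1}\ell^{1-1/\gamma},\qquad J(\mu_0,\mu_1):=\inf_{z\in B}\{p_2D(z)+p_1\Pi_z\}.$$
Here
$$D(z):=\Big\|\int_{x_0}^z\frac{dy}{c(y)}\Big\|\quad(\gamma>1),\qquad D(z):=\inf\sum_{i}\frac{\|x_i-x_{i-1}\|}{c(x_{i-1})}\quad(\gamma=1),$$
and the last infimum is over finite chains $x_0,x_1,\dots,x_j=z$.

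**(N5)** For heavy tails, choose $m=m_\varepsilon\to\infty$ with $\varepsilon m^3\sim\omega(m)$, so that $m=\varepsilon^{-1/(3-\gamma)+o(1)}$. Let $B':=B$ for two-sided jumps and $B':=B\cap[x_0,\infty)$ for positive jumps. Put
$$S:=m^2,\qquad \Gamma_z:=\frac{g'(z)^2c(z)^2}{96\,b(z)^2},\qquad J(\mu_0,\mu_1):=\inf_{z\in B'}\inf_{y>0}\{\Pi_zy^{\gamma-1}+\Gamma_zy^2\}.$$
The inner infimum equals $\frac{3-\gamma}{1-\gamma}\,\Gamma_z^{(1-\gamma)/(3-\gamma)}\big(\frac{1-\gamma}2\Pi_z\big)^{2/(3-\gamma)}$.

*Remark 2.2.* The functions $\|\cdot\|$ and $D$ are lower semicontinuous. Only $D$ with $\gamma=1$ needs comment. For two-sided jumps it is Lipschitz, as one sees by appending a step to a chain. For positive jumps it is infinite on $(-\infty,x_0)$, and on $[x_0,\infty)$ it is nondecreasing (cut the chain) and hence again Lipschitz.

## 3 Main results

Put $\Delta_kX:=X_{t_k}-X_{t_{k-1}}$. Up to normalization, the part of the contrast in [7] that involves $(\mu,\sigma)$ is, with a two-sided filter,
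$$\Psi(\mu,\sigma):=-\sum_{k=1}^n\left\{\frac{n\,|\Delta_kX-a(X_{t_{k-1}},\mu)/n|^2}{2\varepsilon^2b(X_{t_{k-1}},\sigma)^2}+\log b(X_{t_{k-1}},\sigma)\right\}1_{\{|\Delta_kX|\le\vartheta\}} .$$
Let $(\hat\mu,\hat\sigma)$ be a measurable maximizer over $\Theta_1\times\Theta_2$. It uses no knowledge of $c$, $f$ or $\lambda$.

**Theorem 3.1.** *Under Assumptions 2.1 to 2.4,*
$$\lim_{\varepsilon\to0}\frac1S\log\mathcal E_\varepsilon(\mu_0,\mu_1)=-J(\mu_0,\mu_1).$$

The next theorem describes what remains at the classical speed.

**Theorem 3.2.** *Under Assumptions 2.1 to 2.3, let the drift be bounded.*

1. *For two-sided jumps, $\varepsilon^2\log\mathcal E_\varepsilon\to-\frac18\inf_{x\in\mathbb R}h(x)^2$.*
2. *For positive jumps, suppose that $B$ is finite, $\liminf_{|x|\to\infty}|g(x)|>0$, and no $z\in B$ satisfies both $z\ge x_0$ and $\bar a(z)\le0$. Then $-\log\mathcal E_\varepsilon\asymp\varepsilon^{-2}$.*

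The limit in part 1 depends neither on $x_0$ nor on the deterministic trajectory.

We turn to discrete observations. The following comparison needs no assumption on blind points or on the shape of the tails.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, let the drift be bounded and $\int v^2f(v)\,dv<\infty$. For each $\eta\in(0,1)$ there is $C$ such that the following hold for small $\varepsilon$ and all $\mu_0,\mu_1$.*

1. *The test that selects $\mu_1$ when $\Psi(\mu_1,\sigma_0)>\Psi(\mu_0,\sigma_0)$ has sum of errors at most $C\,\mathcal E_\varepsilon(\mu_0,\mu_1)^{1-\eta}$.*
2. *If $\Theta_2=\{\sigma_0\}$, then $P_{\mu_0}(\hat\mu\in F)\le Cn^{2d_1}\sup_{\mu\in F}\mathcal E_\varepsilon(\mu_0,\mu)^{1-\eta}$ for every closed $F\subset\Theta_1$.*

*In particular, under the hypotheses of Theorem 3.1 or 3.2, this test attains the exponents stated there.*

For light tails we also obtain the minimax exponent of estimation, with $\sigma_0$ unknown. Put
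$$\mathcal R_\delta(\tilde\mu):=\sup_{\mu\in\Theta_1}P_\mu(|\tilde\mu-\mu|\ge\delta),\qquad J_\delta:=\inf_{|\mu-\mu'|\ge\delta}J(\mu,\mu'),\qquad J_*:=\inf_{\mu\ne\mu'}J(\mu,\mu').$$

**Theorem 3.4.** *Under Assumptions 2.1 to 2.3, let the tails be light, let Assumption 2.4 hold for every pair of distinct values, and let $\log n=o(1/\varepsilon)$. For every $\delta>0$,*
$$-J_{2\delta}\le\liminf\frac1S\log\inf_{\tilde\mu}\mathcal R_\delta(\tilde\mu)\le\limsup\frac1S\log\mathcal R_\delta(\hat\mu)\le-J_\delta,$$
*where $\tilde\mu$ ranges over all estimators based on the whole path. Both bounds tend to $-J_*$ as $\delta\to0$. If $d_1\ge2$ and the jumps are two-sided, then*
$$J_*=\inf_{z\in\mathbb R,\ \mu\in\Theta_1}\Big\{p_2D(z)+p_1\frac{\|-a(z,\mu)\|}{c(z)}\Big\}<\infty. \tag{2}$$

*Remark 3.1.* The constant (2) is positive unless $x_0$ is an equilibrium for some $\mu$. The familiar factor $\delta^2$ is absent: once the path is trapped, small and large errors have the same exponential order of cost.

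*Remark 3.2.* If $n$ grows polynomially in $1/\varepsilon$, the scale $\varepsilon^2\ell$ in Assumption 2.2 cannot be raised in Theorem 3.3; see Example 5.4. We do not determine the constant in Theorem 3.2(2). For heavy tails, we do not treat multiple zeros of $g$ or common equilibria.

## 4 Proofs

### 4.1 Inequalities

For $\sigma\in\Theta_2$, put $w:=g/b(\cdot,\sigma)^2$ and
$$\Lambda:=\Psi(\mu_1,\sigma)-\Psi(\mu_0,\sigma)=\frac1{\varepsilon^2}\sum_kw(X_{t_{k-1}})\Big\{\Delta_kX-\frac{\bar a(X_{t_{k-1}})}n\Big\}1_{\{|\Delta_kX|\le\vartheta\}}.$$
Its continuous counterpart under $P_0$ is
$$L:=\frac1\varepsilon\int_0^1(wb)(X_t)\,dW_t-\frac1{2\varepsilon^2}\int_0^1(wg)(X_t)\,dt .$$
If $\sigma=\sigma_0$, then $L=\log dP_1/dP_0$.

**Lemma 4.1.** *Under the assumptions of Theorem 3.3, for each $p>0$ there is $C_p$ such that $E_0\exp\{p(\Lambda-L)-A\}\le C_p$ for small $\varepsilon$, uniformly in $\mu_0,\mu_1,\sigma$.*

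*Proof.* Put $\underline X_t:=X_{t_{k-1}}$ on $[t_{k-1},t_k)$, $d_t:=|X_t-\underline X_t|\wedge1$ and $H:=\varepsilon^{-2}\int_0^1d_t^2\,dt$. The contribution of the $k$th interval to $H$ is at most $(n\varepsilon^2)^{-1}\le C$. Its conditional mean given $\mathcal F_{t_{k-1}}$ is at most $C\lambda/n^2$, because $E[d_t^2\mid\mathcal F_{t_{k-1}}]\le C\varepsilon^2\lambda/n$. Hence, for every $q>0$,
$$E_0e^{qH}\le(1+C_q\lambda/n^2)^n=O(1). \tag{3}$$

Let $\xi_k$ be the increment of $\int a_0(X)\,dt+\varepsilon\int b(X)\,dW$ over the $k$th interval. Define $\tilde\Lambda$ as $\Lambda$, but with $\xi_k$ in place of $\Delta_kX$ and without the indicator. Then
$$\tilde\Lambda-L=M'+\frac1{\varepsilon^2}\int_0^1\Big\{w(\underline X_t)\big(a_0(X_t)-a_0(\underline X_t)\big)+\frac{(wg)(X_t)-(wg)(\underline X_t)}2\Big\}dt,$$
where $M':=\varepsilon^{-1}\int_0^1(w(\underline X_t)-w(X_t))b(X_t)\,dW_t$ has quadratic variation at most $CH$. The expression in braces is bounded by $Cd_t(|h(X_t)|+d_t)$. Therefore
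$$p(\tilde\Lambda-L)\le pM'+A/2+C_pH. \tag{4}$$

Next write $\Lambda-\tilde\Lambda=\sum_kR_k$. The term $R_k$ vanishes outside the event $U_k$ that the $k$th interval contains a jump or $|\xi_k|>\vartheta$. With $h_k:=|h(X_{t_{k-1}})|$,
$$|R_k|\le Ch_k\zeta_k1_{U_k},\qquad \zeta_k:=\varepsilon^{-2}(\vartheta+|\xi_k|+1/n).$$
Assumption 2.2 and Lemma A.1 give, for fixed $q$,
$$E[e^{q\zeta_k}\mid\mathcal F_{t_{k-1}},Z]\le\varepsilon^{-o(1)},\qquad P(|\xi_k|>\vartheta\mid\mathcal F_{t_{k-1}})\le n^{-2}.$$
Use $e^x-1\le xe^x$. On the first part of $U_k$ condition on $Z$, and on the second apply the Cauchy–Schwarz inequality. Since $\nu<1$, this yields
$$E[e^{3p|R_k|}\mid\mathcal F_{t_{k-1}}]\le1+h_k\varepsilon^{-o(1)}\frac\lambda n\le1+\frac{h_k}{n\varepsilon}\le\exp\Big(\frac{3h_k^2}{4n\varepsilon^2}+\frac1{3n}\Big). \tag{5}$$

Put $\underline A:=\sum_kh_k^2/(n\varepsilon^2)$, so that $\underline A\le2A+CH$. By (4),
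$$p(\Lambda-L)-A\le pM'+C_pH+\Big(p\sum_k|R_k|-\underline A/4\Big).$$
Apply Hölder's inequality with three equal exponents. The three factors are bounded by Lemma A.1, (3) and (5). ∎

**Lemma 4.2.** *Under Assumptions 2.1 to 2.3, let the tails be light. For a Borel set $O\subset\mathbb R$, let $p(x):=p_2$ on $O$ and $p(x):=p_1$ elsewhere, and put*
$$T:=\int_0^11_O(X_t)\,dt,\qquad G:=\sum_{t\le1}p(X_{t-})\frac{\|\Delta X_t\|}{c(X_{t-})}.$$
*For each $y>0$, uniformly in $\mu$,*
$$P_\mu(G\ge y,\ T\le\varepsilon\ell^3)\le e^{-yS+o(S)}.$$
*Moreover, for each $K>0$ there is $\varrho$ such that, for small $\varepsilon$,*
$$\sup_\mu P_\mu\Big(\sup_{t\le1}|X_t|>\varrho\Big)\le e^{-KS}. \tag{6}$$

*Proof.* For $\pm v>0$ and $j=1,2$,
$$\varepsilon Sp_j\|v\|\le\beta_\pm|v|^\gamma+(j-\nu)\ell . \tag{7}$$
This is trivial for $\gamma=1$. For $\gamma>1$ it is Young's inequality, with equality at
$$|v|=q_j^\pm:=\Big(\frac{(j-\nu)\ell}{(\gamma-1)\beta_\pm}\Big)^{1/\gamma}.$$
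Fix $\eta\in(0,1)$. The exponential supermartingale of the jump measure gives $E_\mu e^{(1-\eta)SG-I}\le1$, where
$$I:=\lambda\int_0^1\!\!\int\big(e^{(1-\eta)\varepsilon Sp(X_t)\|v\|}-1\big)f(v)\,dv\,dt .$$
By (7) and Assumption 2.3, on $\{T\le\varepsilon\ell^3\}$,
$$I\le C\lambda\varepsilon^{-(1-\eta)(1-\nu)}+C\lambda T\varepsilon^{-(1-\eta)(2-\nu)}=o(1/\varepsilon).$$
Markov's inequality and $\eta\to0$ prove the first claim.

By Gronwall's inequality, $\sup_t|X_t|\le C(1+G+\sup_t|\varepsilon\int_0^tb\,dW|)$. So (6) follows from the first claim with $O=\emptyset$ and Lemma A.1. ∎

*Remark 4.1.* Replace $a(x,\mu)$ by the bounded drift $a((-\varrho)\vee x\wedge\varrho,\mu)$. By (6), the process and all our statistics are unchanged outside an event of probability $e^{-KS}$, and $\mathcal E_\varepsilon$ changes by at most $2e^{-KS}$. We refer to this as *truncation*.

The next lemma separates the jumps that transport the path from those that hold it. Let $B_0$ be a finite set, and let $r>0$ be so small that the intervals $[z-3r,z+3r]$, $z\in B_0$, are disjoint. Choose $\chi_z\in C^2$ with $\chi_z(z)=0$, $0\le\chi_z'\le1$ and $|\chi_z''|\le C/r$, such that $\chi_z'=1$ on $[z-2r,z+2r]$ and $\chi_z'=0$ outside $[z-3r,z+3r]$. Then $\chi_*(x):=x-\sum_z\chi_z(x)$ is nondecreasing. Put
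$$T_z:=\int_0^11_{\{|X_t-z|<r\}}dt,\qquad U_z:=\sum_{t\le1}\Delta\chi_z(X_t),\qquad Y_t:=x_0+\sum_{s\le t}\Delta\chi_*(X_s).$$

**Lemma 4.3.** *Under Assumption 2.1, let $X$ have a bounded Lipschitz drift $a(\cdot)$, and let $\varepsilon\le r$. There is an event $\Omega_r$ with $P(\Omega_r^c)\le Ce^{-r^2/(C\varepsilon^2)}$ such that, on $\Omega_r\cap\{\sum_zT_z\ge1-r\}$,*
$$|U_z+T_za(z)|\le Cr\quad(z\in B_0),\qquad\sup_{t\le1}|Y_t-X_t|\le Cr .$$
*The constant $C$ is independent of $r$, and depends on the drift only through its supremum and Lipschitz constant.*

*Proof.* Let $\Omega_r$ be the event that $\sup_t|\varepsilon\int_0^t(\chi'b)(X_s)\,dW_s|\le r$ for $\chi=\chi_*$ and for every $\chi=\chi_z$. Lemma A.1 bounds $P(\Omega_r^c)$.

Apply Itô's formula to these functions. The second order terms are at most $C\varepsilon^2/r\le Cr$. Also $|\chi_z|\le3r$ and $|\chi_*(x)-x|\le Cr$. If $\sum_zT_z\ge1-r$, then $\int_0^1(\chi_z'a)(X_t)\,dt=T_za(z)+O(r)$ and $\int_0^1|\chi_*'a|(X_t)\,dt=O(r)$. Both claims follow. ∎

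### 4.2 Limit theorems

Assumptions 2.1 to 2.3 are in force in this subsection.

**Lemma 4.4.** *Let the tails be light, and let $(\mu_0,\mu_1)$ satisfy Assumption 2.4. Suppose that $(\mu_0^\varepsilon,\mu_1^\varepsilon)\to(\mu_0,\mu_1)$ along a sequence $\varepsilon\to0$, and define $A^\varepsilon$ from this pair as in (N1). Then*
$$\limsup\frac1S\log P_{\mu_0^\varepsilon}(A^\varepsilon\le\ell^2/\varepsilon)\le-J(\mu_0,\mu_1).$$

*Proof.* Fix $K$ and take $\varrho$ from (6). We work on $\{\sup_t|X_t|\le\varrho\}$, so we may truncate the drift. Put $B_0:=B\cap[-\varrho,\varrho]$ and $O:=\{x\in[-\varrho,\varrho]:\operatorname{dist}(x,B_0)\ge r\}$.

For small $\varepsilon$, the difference of the two drifts is bounded away from zero on $O$. Thus $A^\varepsilon\le\ell^2/\varepsilon$ implies
$$T=1-\sum_zT_z\le\varepsilon\ell^3 .$$
This is impossible if $B_0=\emptyset$, so assume $B_0\ne\emptyset$. We may discard $\Omega_r^c$. If $\gamma>1$, we may also discard the event that some jump of $X$ exceeds $r$ in absolute value, since its probability is at most $\exp(-\varepsilon^{-\gamma}/C_r)$.

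We bound $G$ from below on the remaining event, assuming $G\le K$. Constants may depend on $K$ but not on $r$. Since $\chi_*$ and all $\chi_z$ are nondecreasing,
$$\|\Delta X_t\|=\|\Delta Y_t\|+\sum_z\|\Delta\chi_z(X_t)\|.$$
Split $G=G_*+\sum_zG_z$ accordingly.

*Transport.* If $\gamma>1$, a jump with $\Delta Y_t\ne0$ starts in $O$, and $|\Delta Y_t|\le r$. If $\gamma=1$, then $p_1=p_2$. In both cases Lemma 4.3, the Lipschitz continuity of $c$ and the subadditivity of $\|\cdot\|$ give, for every $t$,
$$G_*\ge(1-Cr)\,p_2\sum_{s\le t}\frac{\|\Delta Y_s\|}{c(Y_{s-})}\ge(1-C'r)\,p_2D(Y_t).$$
If $T_z>0$, then $Y$ takes a value $y_z$ with $|y_z-z|\le Cr$.

*Holding.* Since $G\le K$, at most $C/\sqrt r$ jumps of $X$ are larger than $\sqrt r$ in absolute value. Each contributes at most $6r$ to $U_z$. Hence the contribution $u_z$ of the other jumps satisfies $|u_z+T_za_0(z)|\le C\sqrt r$. Those that contribute to $u_z$ start within $4\sqrt r$ of $z$. As $p(\cdot)\ge p_1$,
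$$G_z\ge(1-C\sqrt r)\,p_1\|u_z\|/c(z).$$

We conclude that $G\ge K\wedge(1-C\sqrt r)J^{(r)}$, where $J^{(r)}$ is the infimum of
$$p_2\max_{z:\,T_z>0}D(y_z)+p_1\sum_z\frac{\|u_z\|}{c(z)}$$
over all numbers $T_z\ge0$, $y_z$, $u_z$ with $1-r\le\sum_zT_z\le1$, $|y_z-z|\le Cr$ and $|u_z+T_za_0(z)|\le C\sqrt r$. By compactness and Remark 2.2,
$$\liminf_{r\to0}J^{(r)}\ge\inf_{\sum T_z=1}\Big\{p_2\max_{z:\,T_z>0}D(z)+p_1\sum_zT_z\Pi_z\Big\}\ge J(\mu_0,\mu_1).$$
For the last step, choose the point with least $\Pi_z$ among those with $T_z>0$. Now apply Lemma 4.2, let $r\to0$, and then let $K\to\infty$. ∎

**Lemma 4.5.** *Let the tails be heavy and let Assumption 2.4 hold. Then*
$$\limsup S^{-1}\log\bar Ee^{-A/8}\le-J(\mu_0,\mu_1).$$

*Proof.* Fix a finite $J'\in(0,J]$ and $\eta\in(0,1)$.

For two-sided jumps put $x_*:=-\infty$. For positive jumps choose $x_*<x_0$ with $B\cap[x_*,x_0)=\emptyset$. In that case $Y\ge x_0$. By Lemma 4.3 with $B_0=B$ and $r$ small, the event $\{\inf_tX_t\le x_*\}$ then implies $\Omega_r^c$ or $\sum_zT_z<1-r$, and the latter forces $A\ge1/(C\varepsilon^2)$. So it suffices to consider $\{\inf_tX_t>x_*\}$.

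*A test function.* For $z\in B'$ put
$$\varphi_z(y):=\frac{c(z)}{\bar a(z)}\int_0^y(J'-12\Gamma_zs^2)^+ds .$$
The integral of $(J'-12\Gamma_zs^2)^+$ over an interval of length $l$ is largest when the interval is centered at $0$. It is therefore at most $\max_{0\le s\le l}s(J'-\Gamma_zs^2)$, which is at most $\Pi_zl^\gamma$ by the definition of $J$. Hence
$$\varphi_z(y)-\varphi_z(y\pm l)\le\beta_\pm l^\gamma\qquad(l>0), \tag{8}$$
the left side being nonpositive when $\pm$ is the sign of $\bar a(z)$. Put
$$y_z(x):=\frac{x-z}{\varepsilon mc(z)},\qquad\Phi:=\Xi+\sum_{z\in B'}\varphi_z\circ y_z,\qquad u:=e^{-(1-\eta)\omega(m)\Phi}.$$
Here $\Xi:=0$ if $\gamma>0$. If $\gamma=0$, $\Xi$ is a fixed smooth nondecreasing function with compactly supported derivative. It is constant near each point of $B'$ and rises by $\beta_+$ between consecutive points. In that case (8) gives $\Phi(x)-\Phi(x')\le\beta_+$ for all $x<x'$ and small $\varepsilon$.

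In all cases $|\Phi|\le C$, $|\Phi'|\le C/(\varepsilon m)$, and $|\Phi''|\le C/(\varepsilon m)^2$ off finitely many points.

*The jump term.* Put $Q(x,v):=\omega(m)\{\Phi(x)-\Phi(x+\varepsilon c(x)v)\}$, so that
$$|Q(x,v)|\le C\omega(m)|v|/m. \tag{9}$$
We claim that there is $v_0$ such that, for small $\varepsilon$ and all $x$,
$$Q(x,v)\le(1+\eta)\beta_\pm\omega(|v|)\qquad(\pm v\ge v_0). \tag{10}$$
We check this in four ranges, using the facts on regular variation in the Appendix.

- For $v_0\le|v|\le\delta m$, (9) and Potter's bound give $Q\le C\delta^{(1-\gamma)/2}\omega(|v|)$. This suffices for a small fixed $\delta$.
- For $\gamma=0$ and $v\ge\delta m$, use $Q\le\beta_+\omega(m)$ and $\omega(v)\ge\omega(\delta m)\sim\omega(m)$.
- For $\gamma>0$ and $|v|\ge m/\delta$, use $Q\le C\omega(m)$ and $\omega(m/\delta)\sim\delta^{-\gamma}\omega(m)$, decreasing $\delta$ if necessary.
- For $\gamma>0$ and $\delta m\le|v|\le m/\delta$, the jump has length $O(\varepsilon m)=o(1)$. It changes at most one $\varphi_z\circ y_z$, and in that case $c(x)\sim c(z)$. So (8) gives $Q\le(1+o(1))\beta_\pm\omega(m)(|v|/m)^\gamma\sim\beta_\pm\omega(|v|)$.

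By (9), (10) and Assumption 2.3, $\int|v|e^{(1-\eta)Q^+}f(v)\,dv$ is bounded uniformly in $x$ and small $\varepsilon$. Since $\omega(m)/(\varepsilon m)\sim S$,
$$\lambda\int(e^{(1-\eta)Q}-1)f(v)\,dv\le C\lambda\frac{\omega(m)}m=O(\varepsilon\lambda S)=o(S).$$

*Conclusion.* Let $\mathcal G$ be the generator under $\bar P$. The diffusion part of $\mathcal Gu/u$ is $O(\omega(m)^2/m^2)=o(1)$, and $\Xi'$ contributes $O(\omega(m))=o(S)$ to the drift part. Hence, uniformly in $x$,
$$\frac{\mathcal Gu}u\le-(1-\eta)S\sum_{z\in B'}(J'-12\Gamma_zy_z^2)^++o(S).$$
In a fixed small neighborhood of $z\in B'$ we have $h^2/(8\varepsilon^2)\ge(1-\eta)12\Gamma_zy_z^2S$. On the rest of $(x_*,\infty)$ we have $h^2/(8\varepsilon^2)\ge1/(C\varepsilon^2)\gg S$. Therefore
$$\frac{\mathcal Gu}u-\frac{h^2}{8\varepsilon^2}\le-(1-\eta)J'S+o(S)\quad\text{on }(x_*,\infty).$$
The function $u$ is $C^1$ and piecewise $C^2$, so $u(X_t)\exp(-\int_0^t(\mathcal Gu/u)(X_s)\,ds)$ is a positive local martingale. Also $\sup|\log u|=o(S)$. It follows that
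$$\bar E\big[e^{-A/8};\ \inf_tX_t>x_*\big]\le e^{-(1-\eta)J'S+o(S)}.$$
Let $\eta\to0$ and $J'\to J$. ∎

**Lemma 4.6.** *Let the drift be bounded.*

1. *For light tails and $z\in B$, $\liminf S^{-1}\log\mathcal E_\varepsilon\ge-p_2D(z)-p_1\Pi_z$.*
2. *For heavy tails under Assumption 2.4, $z\in B'$ and $y>0$, $\liminf S^{-1}\log\mathcal E_\varepsilon\ge-\Pi_zy^{\gamma-1}-\Gamma_zy^2$.*
3. *For two-sided jumps and $z\in\mathbb R$, $\liminf\varepsilon^2\log\mathcal E_\varepsilon\ge-h(z)^2/8$.*

*Proof.* We may assume that the right sides are finite. Work under $\bar P$, with $X$ continued beyond time $1$. Put $M_t:=\varepsilon^{-1}\int_0^th(X_s)\,dW_s$ and $A_t:=\langle M\rangle_t$, and fix $\eta>0$. The *cost* of an event is minus the logarithm of its conditional probability.

*One block.* Given a block $[s,s+\tau]$ with $\tau\le1$ and an $\mathcal F_s$-measurable target $v^*$, put $\tau':=\tau\wedge\varepsilon$. Call the block *good* if:

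- (a) $Z$ has exactly one jump in $(s,s+\tau']$, and its size is within $1$ of $v^*$;
- (b) the absolute sizes of the other jumps of $Z$ in the block add up to at most $C_0\lambda\tau$;
- (c) throughout the block, $|\int_s^tb\,dW|\le C_0\sqrt\tau$ and $|M_t-M_s|\le\eta(A_t-A_s)+C_0/\eta$.

For a large constant $C_0$, (b) has probability at least $1/2$ and is independent of (a). By Lemma A.1, (c) has probability at least $1/2$ given $\mathcal F_s$ and $Z$. Below, $|v^*|\to\infty$ and $\varepsilon|v^*|=O(1)$ uniformly over blocks. So a good block costs at most
$$\log\frac1{\lambda\tau'}+(1+o(1))\beta_\pm\omega(|v^*|), \tag{11}$$
where $\pm$ is the sign of $v^*$. Before the jump in (a), $X_t=X_s+O(\varepsilon)$. After it,
$$X_t=X_s+\varepsilon c(X_s)v^*+\int_s^t\bar a(X_u)\,du+O(\varepsilon+\varepsilon\lambda\tau). \tag{12}$$
We concatenate good blocks. Their cost bounds add by successive conditioning.

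*Transport to $z$.* Skip this stage if $z=x_0$. Otherwise use blocks of length $\tau=\varepsilon^2$.

If $\gamma>1$, take $v^*=\pm q_2^\pm$ with the sign of $z-x_0$, and stop at the first block that ends beyond $z$. By (12), each block changes $\int_{x_0}^Xdx/c(x)$ by $(1+o(1))\varepsilon v^*$. By (11) and equality in (7), it costs at most $(1+o(1))\varepsilon Sp_2\|v^*\|$. The total cost is at most $(p_2D(z)+o(1))S$.

If $\gamma=1$, fix a chain with distinct consecutive points whose cost in (N4) is at most $D(z)+\eta$. Use one block per step, with $v^*=(x_i-X_s)/(\varepsilon c(X_s))$. The total cost is at most $(D(z)+\eta+o(1))S$.

If $\gamma<1$, do the same with the chain $x_0,z$. The cost is $O(\omega(1/\varepsilon))=o(S)$, because $\gamma<2/(3-\gamma)$.

In every case this stage takes time $o(1)$, uses $o(S)$ blocks and adds $o(S)$ to $A$. It ends at a point $z'$ with $z'-z=O(\varepsilon\ell^{1/\gamma})$ if $\gamma>1$, and $z'-z=O(\varepsilon)$ otherwise.

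*Holding when $\bar a(z)\ne0$.* Let $\pm$ be the sign of $-\bar a(z)$, and put
$$q:=\begin{cases}q_1^\pm&(\gamma>1),\\ \ell^2&(\gamma=1),\\ ym&(\gamma<1),\end{cases}\qquad r:=\varepsilon c(z)q,\qquad\tau:=\frac r{|\bar a(z)|},$$
with $y=1$ in part 3. Then $\tau'=\varepsilon$. Until time $1$ is passed, use good blocks with
$$v^*:=\frac{z'\pm r/2-X_s}{\varepsilon c(X_s)} .$$
The error in (12) is $o(r)$. It does not accumulate, because each block aims at the same point. By induction, $X_t-z=O(r)$ throughout, and
$$X_t=z'\pm r\Big(\frac12-\frac{t-s}\tau\Big)+o(r)\qquad(s+\varepsilon\le t\le s+\tau). \tag{13}$$
In particular, $v^*\sim\pm q/2$ in the first block and $v^*\sim\pm q$ afterwards.

There are at most $1+1/\tau=o(S)$ blocks. By (11), their total cost is at most
$$(1+o(1))\frac{|\bar a(z)|}{\varepsilon c(z)q}\big\{(1-\nu)\ell+\beta_\pm\omega(q)\big\}=\begin{cases}(p_1\Pi_z+o(1))S&(\gamma\ge1),\\(\Pi_zy^{\gamma-1}+o(1))S&(\gamma<1).\end{cases}$$

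*Holding when $\bar a(z)=0$.* Use one block of length $1$ that has no jump and satisfies (c). It costs $\lambda+O(1)=o(1/\varepsilon)$. Gronwall's inequality gives $X_t-z=O(|z'-z|+\varepsilon)$. This case does not occur in part 2.

*Conclusion.* Let $\mathcal T$ be the event just constructed. On $\mathcal T$ we have $|M_1|\le\eta A+o(S)$ by (c). Lemma A.2 gives
$$\log\mathcal E_\varepsilon\ge\log\bar P(\mathcal T)-\Big(\frac18+\frac\eta2\Big)\sup_{\mathcal T}A-o(S).$$
In part 1, $|h(x)|\le C|x-z|$, so holding adds $O(\ell^4)$ to $A$, and $A=o(S)$. In part 2, (13) shows that the time average of $(X_t-z)^2$ over a block is $(1+o(1))r^2/12$, so $A/8\le(\Gamma_zy^2+o(1))S$. In part 3, $A=(h(z)^2+o(1))\varepsilon^{-2}$, and all costs are $o(\varepsilon^{-2})$. Let $\eta\to0$. ∎

### 4.3 Proof of main results

#### 4.3.1 Proof of Theorem 3.1

For heavy tails, combine Lemmas A.2, 4.5 and 4.6(2).

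For light tails, truncation and Lemma A.2 give, for every $K$,
$$\mathcal E_\varepsilon\le P_0(A\le\ell^2/\varepsilon)+e^{-\ell^2/(8\varepsilon)}+3e^{-KS}.$$
Since $\ell^2/\varepsilon\gg S$, Lemma 4.4 yields the upper bound. For the lower bound, fix $z\in B$ with $p_2D(z)+p_1\Pi_z<\infty$. Truncate with $K$ larger than this number and $\varrho>|z|$, and apply Lemma 4.6(1). ∎

#### 4.3.2 Proof of Theorem 3.2

Part 1 follows from $\mathcal E_\varepsilon\le\bar Ee^{-A/8}$ and Lemma 4.6(3).

For part 2, Lemma A.2 and Jensen's inequality give $\mathcal E_\varepsilon\ge e^{-C/\varepsilon^2}$. For the reverse bound, apply Lemma 4.3 under $\bar P$ with $B_0=B$. Since the jumps are positive, $U_z\ge0$ and $Y\ge x_0$. For small $r$, on $\Omega_r\cap\{\sum_zT_z\ge1-r\}$ we get $T_z\le Cr$ if $\bar a(z)>0$, and $T_z=0$ if $z<x_0$. Every blind point is of one of these two kinds, so this event is empty for small $r$. Hence $A\ge1/(C\varepsilon^2)$ on $\Omega_r$, and Lemma A.2 completes the proof. ∎

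#### 4.3.3 Proof of Theorem 3.3

Take $\sigma=\sigma_0$, $s:=-\log\mathcal E_\varepsilon\ge0$ and $p:=18/\eta$. By Lemma 4.1, the event $\{p(\Lambda-L)-A>s\}$ has $P_0$-probability at most $C_pe^{-s}$. Outside it, $\Lambda\ge-1$ implies $L\ge-1-(A+s)/p$. There are two cases.

- If $A\le17s$, then $L\ge-1-\eta s$. This has probability at most $e^{1+\eta s}E_0[1\wedge e^L]=e^{1-(1-\eta)s}$.
- If $A>17s$, then $L/2+A/8\ge-\frac12+(A-s)/16\ge s-\frac12$. Since $E_0e^{L/2+A/8}=1$, this has probability at most $e^{1/2-s}$.

Thus $P_0(\Lambda\ge-1)\le C\mathcal E_\varepsilon^{1-\eta}$. Exchanging $\mu_0$ and $\mu_1$ proves part 1.

Because of the filter, $\Lambda$ is Lipschitz in $(\mu_1,\sigma)$ with a nonrandom constant $C\varepsilon^{-2}(n\vartheta+1)\le n^2$. Also $\Lambda\ge0$ at $(\hat\mu,\hat\sigma)$. An $n^{-2}$-net of $F\times\Theta_2$ therefore gives
$$P_{\mu_0}(\hat\mu\in F)\le Cn^{2(d_1+d_2)}\sup_{\mu_1\in F,\ \sigma\in\Theta_2}P_{\mu_0}(\Lambda\ge-1), \tag{14}$$
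with $d_2$ replaced by $0$ if $\Theta_2=\{\sigma_0\}$. This proves part 2.

No test has sum of errors below $\mathcal E_\varepsilon$. So the last assertion follows on letting $\eta\to0$, after truncation if the drift is unbounded. ∎

#### 4.3.4 Proof of Theorem 3.4

If $|\mu-\mu'|\ge2\delta$, the open $\delta$-balls around $\mu$ and $\mu'$ are disjoint. Hence $2\mathcal R_\delta(\tilde\mu)\ge\mathcal E_\varepsilon(\mu,\mu')$, and Theorem 3.1 gives the first inequality.

For the last inequality, first let the drift be bounded. Uniformly in $\sigma$, the martingale part of $L$ has quadratic variation at most $CA$, and the other part is at most $-A/C$. So there are $\theta>0$ and $\theta'\in(0,1/2]$ with $E_0e^{2\theta L+4\theta'A}\le1$. Lemma 4.1 and Jensen's inequality give $E_0e^{2\theta(\Lambda-L)-2\theta'A}\le C$. By the Cauchy–Schwarz inequality, $E_0e^{\theta\Lambda+\theta'A}\le C$. Therefore
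$$P_0(\Lambda\ge-1)\le P_0(A\le\ell^2/\varepsilon)+Ce^{-\theta'\ell^2/\varepsilon}.$$
For a general drift, truncation and (14) now give, for every $K$,
$$\mathcal R_\delta(\hat\mu)\le Cn^{2(d_1+d_2)}\Big\{\sup_{|\mu_0-\mu_1|\ge\delta}P_{\mu_0}(A\le\ell^2/\varepsilon)+e^{-KS}\Big\}.$$
The prefactor is $e^{o(S)}$. Along any sequence $\varepsilon\to0$, choose pairs that attain at least half of the supremum, and extract a convergent subsequence. Its limit satisfies $|\mu_0-\mu_1|\ge\delta$, so Lemma 4.4 gives the bound $-J_\delta$. Clearly $J_\delta\downarrow J_*$ as $\delta\downarrow0$.

In (2), the inequality "$\ge$" is immediate. Conversely, when $d_1\ge2$, the continuous real function $a(z,\cdot)$ is not injective on any ball. So $z$ is blind for some pair of distinct values arbitrarily close to any given $\mu\in\Theta_1$. Since $\|\cdot\|$ is continuous for two-sided jumps, (2) follows. ∎

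## 5 Examples

The table gives the speed for the jump families in [7], and for Weibull laws of shape below one.

| Jump law | $\kappa_+$ | Speed $S$ |
|---|---|---|
| Normal, variance $s^2$ | $\sqrt2/s$ | $\varepsilon^{-1}\ell^{1/2}$ |
| Gamma, scale $s$ | $1/s$ | $\varepsilon^{-1}$ |
| Inverse Gaussian, mean $\alpha_1$, shape $\alpha_2$ | $\alpha_2/(2\alpha_1^2)$ | $\varepsilon^{-1}$ |
| Weibull, scale $s$, shape $\gamma>1$ | $\gamma(\gamma-1)^{1/\gamma-1}/s$ | $\varepsilon^{-1}\ell^{1-1/\gamma}$ |
| Weibull, scale $s$, shape $\gamma<1$ | $s^{-\gamma}$ | $\varepsilon^{-2/(3-\gamma)}$ |
| Log-normal, log-variance $s^2$ | $1/(2s^2)$ | $\varepsilon^{-2/3}(\ell/3)^{4/3}$ |

Below we take $c\equiv1$. Statements about $\hat\mu$ assume $\log n=o(1/\varepsilon)$.

### 5.1 Examples with light tails

**Example 5.1 (Ornstein–Uhlenbeck drift).** Let $a(x,\mu)=-\mu x$ and $x_0\ne0$, with normal jumps. For every pair of distinct values, $B=\{0\}$ and $\Pi_0=0$. If $2\delta\le\operatorname{diam}\Theta_1$, then $J_\delta=J_{2\delta}$, and Theorem 3.4 gives
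$$\log\mathcal R_\delta(\hat\mu)\sim\log\inf_{\tilde\mu}\mathcal R_\delta(\tilde\mu)\sim-\frac{|x_0|}{s\,\varepsilon}\sqrt{2\log\frac1{\varepsilon^2\lambda}} .$$
This depends neither on $\delta$ nor on the diffusion coefficient. With gamma jumps, $J=|x_0|/s$ if $x_0<0$, and $J=\infty$ if $x_0>0$.

**Example 5.2 (Vasicek drift).** Let $a(x,\mu)=\mu^{(1)}-\mu^{(2)}x$ with $\mu^{(2)}>0$, and let the jumps be normal. The function of $z$ in (2) is convex and piecewise linear, so
$$J_*=\frac{\sqrt2}s\min_{\mu\in\Theta_1}\Big[\,|a(x_0,\mu)|\min\Big\{\sqrt{1-\nu},\ \frac{\sqrt{2-\nu}}{\mu^{(2)}}\Big\}\Big].$$
Under weak mean reversion, the cheapest trap holds the path at $x_0$. Under strong mean reversion, it moves the path at once to the equilibrium.

### 5.2 An example with heavy tails

**Example 5.3 (Log-normal jumps).** Let $a(x,\mu)=-1+\mu\tanh x$ and $b\equiv1$. If $x_0\le0$, Theorem 3.1 gives
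$$\log\mathcal E_\varepsilon\sim-\frac18\Big(\frac{|\mu_1-\mu_0|\,\ell^2}{3s^2\varepsilon}\Big)^{2/3}.$$
If $x_0>0$, the jumps cannot reach the blind point, and $-\log\mathcal E_\varepsilon\asymp\varepsilon^{-2}$ by Theorem 3.2.

### 5.3 The size of the threshold

**Example 5.4.** Let $a(x,\mu)=\mu$, $b\equiv1$, $\mu_0=0$ and $\mu_1=1$, with standard normal jumps. By Theorem 3.2, $\log\mathcal E_\varepsilon\sim-1/(8\varepsilon^2)$. Suppose that the threshold is too large:
$$\varepsilon^2\log n\ll\vartheta\le\varepsilon .$$
Under $P_0$ the increments are independent and symmetric. Considering intervals with exactly one jump shows that each increment lies in $[\vartheta/2,\vartheta]$ with probability at least $\lambda\vartheta/(Cn\varepsilon)\ge n^{-2}$.

Suppose this happens for the first $N:=\lceil2/\vartheta\rceil\le n$ increments, and the other retained increments have a nonnegative sum. Then $\Lambda\ge\varepsilon^{-2}(1-\frac12)>0$. Hence the threshold test errs with probability at least $\frac12n^{-2N}=e^{-o(\varepsilon^{-2})}$, and it loses the optimal speed.

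## Appendix

**Lemma A.1.** *Let $M$ be a continuous local martingale with $M_0=0$. For $\eta,y,q>0$,*
$$P\Big(\sup_t\{|M_t|-\eta\langle M\rangle_t\}\ge y\Big)\le2e^{-2\eta y},\qquad Ee^{qM_1}\le\big(Ee^{2q^2\langle M\rangle_1}\big)^{1/2}.$$
*If $\langle M\rangle\le s$, then $P(\sup_t|M_t|\ge y)\le2e^{-y^2/(2s)}$. For integrals with respect to $W$, these bounds also hold conditionally on $Z$ and the past.*

*Proof.* Apply the maximal inequality and the Cauchy–Schwarz inequality to the supermartingales $\exp(\theta M-\theta^2\langle M\rangle/2)$. For the last assertion, $W$ remains a Wiener process when $\sigma(Z)$ is added to the filtration. ∎

**Lemma A.2.** *Let the drift be bounded. Put $M:=\varepsilon^{-1}\int_0^1h(X_t)\,dW_t$, where $W$ is the driving Wiener process under the measure indicated. Then*
$$\mathcal E_\varepsilon=E_0[1\wedge e^{M-A/2}]=\bar E\,e^{-|M|/2-A/8},$$
*and $\mathcal E_\varepsilon\le P_0(A\le y)+e^{-y/8}$ for every $y>0$.*

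*Proof.* By the Neyman–Pearson lemma, $\mathcal E_\varepsilon=\int dP_0\wedge dP_1$. By Girsanov's theorem, $dP_1/dP_0=e^{M-A/2}$, and $P_0,P_1$ have densities $e^{\mp M/2-A/8}$ with respect to $\bar P$. For the inequality, use $1\wedge e^{M-A/2}\le e^{M/2-A/8}e^{-A/8}$ on $\{A>y\}$. ∎

We used three facts about a regularly varying function $\omega$ of index $\gamma<1$ [2, Theorems 1.5.2, 1.5.6 and 1.5.12].

- $\omega(ym)/\omega(m)\to y^\gamma$ locally uniformly in $y>0$.
- There is $v_0$ such that $\omega(m)/\omega(v)\le2(m/v)^{(1+\gamma)/2}$ for $v_0\le v\le m$ (Potter's bound).
- $m^3/\omega(m)$ has an asymptotically unique asymptotic inverse, which is regularly varying with index $1/(3-\gamma)$. This defines $m_\varepsilon$.
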